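# Sharp Thresholds for Lossless Screening in Pseudolikelihood Estimation of Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding the second empirical moments at $\lambda$ identifies the blocks of the $\ell_1$-regularized Ising maximum likelihood estimator. In practice the rule is applied to node-wise logistic regression and to the pseudolikelihood method, where it can make mistakes. We show that for both methods it is lossless on every dataset if and only if $\lambda\ge1/2$. In that range it also removes individual edges inside the blocks. With unary potentials the sharp constant is $16/27$. For pairwise models with $\lambda<1/2$, we determine the optimal slope of the safety margin that the rule needs. The slope is always finite for node-wise regression, but for pseudolikelihood it diverges at $1/3$. Below $1/3$, pseudolikelihood can connect a variable that is exactly uncorrelated with all others, arbitrarily close to the start of the regularization path.

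## 1 Introduction

Screening rules find zeros of a sparse estimator before it is computed. *Safe* rules, introduced by El Ghaoui et al. [2010], never discard a nonzero coefficient. *Strong* rules [Tibshirani et al., 2012] discard more, but their output must be checked against the Karush-Kuhn-Tucker (KKT) conditions. Penalized likelihood in graphical models admits an especially clean rule: the connected components of the solution are those of the thresholded moment matrix. Witten et al. [2011] and Mazumder and Hastie [2012] proved this for Gaussian models, and Kuang et al. [2017] proved it for Ising models. Vu [2018] traced both results to a sign symmetry shared by a class of estimators whose objectives are linear in that matrix.

The Ising estimators in common use lie outside this class. Node-wise logistic regression (NW, Ravikumar et al. 2010) and the pseudolikelihood method (PL, Höfling and Tibshirani 2009) depend on higher moments of the data. Kuang et al. [2017] gave a small example in which their rule errs for these methods. They also reported that it can be lossless in practice under heavy regularization, and called for conditions that would explain this. Table 1 shows the resulting gap.

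Table 1: Guarantees for thresholding the moments at $\lambda$

| Estimator | Between blocks | Individual edges |
|---|---|---|
| Gaussian likelihood | Witten et al. 2011, Mazumder and Hastie 2012 | Under conditions on the data: Fattahi and Sojoudi 2019 |
| Ising likelihood | Kuang et al. 2017 | |
| NW and PL | **?** | **?** |

One might expect any such condition to involve the dimension or the distribution of the data. Binary moments, however, have an absolute scale, so it makes sense to ask for more: *is there a universal regularization level above which the rule never errs, and what happens below it?* We answer as follows.

- The level exists and equals $1/2$ for both NW and PL. From $1/2$ upward, every estimated edge is an edge of the thresholded graph and has the sign of its moment. With unary potentials the level is $16/27$.

- Below $1/2$, the threshold must be lowered by a multiple of $\lambda_{\max}-\lambda$. We find the optimal multiplier for each method in closed form. For NW, the resulting margin is at most half that of the static Gap Safe rule, and the basic strong rule turns out to be safe exactly when $\lambda\ge1/3$.

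- NW and PL, usually regarded as nearly interchangeable, separate at $1/3$. The symmetry constraint in PL lets one regression disturb the next. Below $1/3$ the disturbance can grow geometrically, until even a variable whose moments are all zero cannot be discarded.

The main text states and interprets these results. Complete proofs are in the supplement.

## 2 Notation and Background

### 2.1 Ising Models

An Ising model on $\{-1,1\}^p$ has probabilities proportional to $\exp(\sum_{i<j}\theta_{ij}x_ix_j)$. Unary potentials are added in Section 5. A dataset is any finite nonempty list of points in $\{-1,1\}^p$, and we assume nothing about how it was generated. We write $\mathbb E$ for the average over the dataset, and set
$$S_{ij}=\mathbb E X_iX_j,\qquad \lambda_{\max}=\max_{i\ne j}|S_{ij}|.$$

### 2.2 Node-wise Regression and Pseudolikelihood

For a $p\times p$ matrix $\theta$ with zero diagonal, let $h_i=\sum_{j\ne i}\theta_{ij}X_j$. Given $\lambda>0$, consider
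$$\sum_{i=1}^p\mathbb E\log\left(1+e^{-2X_ih_i}\right)+\lambda\sum_{i\ne j}|\theta_{ij}|, \tag{1}$$
where the last sum is over ordered pairs. NW minimizes (1) over all such matrices, and PL minimizes it over the symmetric ones. This is the calibration $\lambda^{\rm NW}=\lambda$, $\lambda^{\rm PL}=2\lambda$ of Kuang et al. [2017]. For both methods, the solution is zero exactly when $\lambda\ge\lambda_{\max}$.

### 2.3 Blockwise Solutions

A matrix is *blockwise* for a partition of the variables if its entries between different blocks vanish. Theorem 1 of Kuang et al. [2017] states that the penalized maximum likelihood estimator is blockwise if and only if $|S_{ij}|\le\lambda$ for all $i,j$ in different blocks. We allow the threshold to differ from $\lambda$.

**Definition 1.** Fix a method, a dataset and $\lambda$. A threshold $\tau$ is *safe* if every solution $\hat\theta$ satisfies
$$\hat\theta_{ij}\ne0\ \Longrightarrow\ \operatorname{sign}(\hat\theta_{ij})\,S_{ij}>\tau .$$
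It *fails* if there is a partition with $|S_{ij}|\le\tau$ between blocks for which no solution is blockwise.

Safety concerns single edges, whereas failure concerns whole blocks. Our positive and negative results therefore both apply to edge screening and to block screening. A safe threshold for NW remains safe when the solution is symmetrized by keeping the larger or the smaller entry of each pair.

## 3 The Screening Thresholds

### 3.1 Main Results

**Theorem 1.** Consider either NW or PL. If $\lambda\ge1/2$, the threshold $\tau=\lambda$ is safe on every dataset. If $\lambda<1/2$, it fails on some dataset with three variables.

The constant comes from the inequality $S_{jk}\ge S_{ij}+S_{ik}-1$ for binary variables. Two variables that each have moment at least $1/2$ with $X_i$ cannot have a negative moment with each other. Fitting one of them therefore cannot make the other look more useful. The proof shows that this survives the logistic nonlinearity, any number of neighbors, and the coupling of the regressions in PL.

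The solution may have finer blocks than the thresholded graph. For example, let $X_1=X_2$, $X_3=X_4$ and $\lambda<S_{13}<1$. Both methods put weight $\operatorname{artanh}(1-\lambda)$ on the pairs $\{1,2\}$ and $\{3,4\}$ and nothing elsewhere. Such further splitting does not affect the correctness of screening.

### 3.2 Smaller Regularization Parameters

Define the nonincreasing function
$$\kappa(\mu)=\begin{cases}\dfrac{1-\mu}{2\mu},&0<\mu\le\frac13,\\[2mm] \dfrac{(1-2\mu)(1+\mu)}{1-3\mu+4\mu^2},&\frac13\le\mu\le\frac12,\\[2mm] 0,&\mu\ge\frac12.\end{cases}$$
Set $K(\mu)=\infty$ for $\mu\le1/3$, and for $\mu>1/3$ set
$$K(\mu)=\frac{2\kappa(\mu)}{1-\kappa(\mu)}=\frac{(1-2\mu)_+(1+\mu)}{\mu(3\mu-1)}.$$

**Theorem 2.** For NW, on every dataset and for every $\lambda>0$, the threshold
$$\tau=\lambda-\kappa(\lambda)(\lambda_{\max}-\lambda) \tag{2}$$
is safe. In the regression of $X_i$, one may replace $\lambda_{\max}$ by $\max_{j\ne i}|S_{ij}|$.

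**Theorem 3.** For PL, on every dataset, a threshold $\tau>1/3$ is safe whenever
$$\tau\le\lambda-K(\tau)(\lambda_{\max}-\lambda). \tag{3}$$

Neither slope can be reduced at any point.

**Theorem 4.** Let $0<\mu<1/2$. Let $0\le c<\kappa(\mu)$ in the case of NW, and $0\le c<K(\mu)$ in the case of PL. Then there are a dataset, a parameter $\lambda<\lambda_{\max}$ and a threshold $\tau\le\lambda-c(\lambda_{\max}-\lambda)$ such that $\tau$ fails. One may require either $\lambda=\mu$ or $\tau=\mu$.

The identity $K=2(\kappa+\kappa^2+\cdots)$ describes the mechanism. When a regression lowers the residual moments of its neighbors by some amount, it can raise the residual moment of another variable by $\kappa$ times that amount. In NW the effect stops there. In PL an edge is governed by the sum of the residual moments at its two ends. The regression at the other end must compensate, and so it passes the disturbance on. The resulting series converges exactly when $\mu>1/3$.

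### 3.3 Fully Disconnected Nodes

Consider a variable whose moments with all other variables are zero. The likelihood estimator disconnects it at every $\lambda$. So does NW when symmetrized by the smaller entry [Kuang et al., 2017, Theorem 5]. By Theorem 2, it is also absent from every other NW regression once $\lambda_{\max}-\lambda$ is below a positive constant depending only on $\lambda$. Theorem 3 gives the same conclusion for PL when $\lambda>1/3$. Below $1/3$, no such constant exists.

**Theorem 5.** Let $0<\lambda<1/3$ and $\varepsilon>0$. There is a dataset with $\lambda_{\max}\le\lambda+\varepsilon$ and a variable $X_*$ such that $S_{*j}=0$ for all $j\ne *$, and yet $X_*$ has a neighbor in every PL solution.

Thus, for $\lambda<\min\{1/3,\lambda_{\max}\}$, no rule that sees only $\lambda$, an upper bound on $\lambda_{\max}$ and the largest absolute moment across a cut can certify that PL respects the cut.

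### 3.4 Blockwise Minimization

Algorithm 1 applies Theorems 2 and 3. Its reduced feasible set contains every solution of (1), so the discarded pairs need no KKT check. A threshold certified at $\lambda$ remains certified at all larger values. One screening at the smallest $\lambda$ therefore serves a whole path.

---
**Algorithm 1** Lossless Blockwise Minimization

1. **Input:** a dataset, $\lambda<\lambda_{\max}$, and a method (NW or PL).
2. Compute the moments $S_{ij}$.
3. For NW, take $\tau$ from (2). For PL, take the largest $\tau>1/3$ satisfying (3), or $\tau=-1$ if there is none.
4. Form the graph of pairs with $|S_{ij}|>\tau$.
5. Minimize (1) on each connected component, using only the edges of that graph.
6. **Return** the combined solution.

---

## 4 Comparison with Other Rules

The basic strong rule of Tibshirani et al. [2012] uses the threshold $2\lambda-\lambda_{\max}$, that is, slope one. Those authors proved it safe for the lasso when the inverse Gram matrix is diagonally dominant. Geng et al. [2017] use strong rules to accelerate PL. Since $\kappa(\mu)\le1$ exactly when $\mu\ge1/3$, and $K(\mu)\le1$ exactly when $\mu\ge1/\sqrt5$, Theorems 2–4 give guarantees with no condition on the design.

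**Corollary 1.** For NW, the threshold $2\lambda-\lambda_{\max}$ is safe on every dataset if and only if $\lambda\ge1/3$. For PL, it is safe whenever it is at least $1/\sqrt5$, and this constant cannot be lowered.

Existing safe rules for logistic regression enclose the dual solution in a simple region [El Ghaoui et al., 2010, Wang et al., 2014, Ndiaye et al., 2017]. Consider the Gap Safe test of Ndiaye et al. [2017] for one regression, evaluated at $\theta=0$ with the rescaled residual as dual point. With $a=\max_{j\ne i}|S_{ij}|>\lambda$, it reads $(\lambda/a)|S_{ij}|+\sqrt{2G}<\lambda$, where the duality gap satisfies $G\ge(1-\lambda/a)^2/2$. It therefore requires
$$|S_{ij}|<\lambda-\frac{1-\lambda}{\lambda}(a-\lambda).$$
The margin in Theorem 2 is at most half as large for every $\lambda<1$, and it vanishes from $1/2$ upward. For squared loss, Wang et al. [2015] obtained a similar halving from the firm nonexpansiveness of projections. Their bound gives the slope $(1-\lambda)/(\lambda+a)$, whose limit as $a\downarrow\lambda$ is the first branch of $\kappa$. The other two branches use the fact that the data are binary.

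Our optimality statements concern static rules of the form in Theorem 4. Rules that use further moments or the iterates of a solver may discard more on a particular dataset.

## 5 Generalization

To include unary potentials, put $h_i=\theta_{ii}+\sum_{j\ne i}\theta_{ij}X_j$ in (1) and leave $\theta_{ii}$ unpenalized. We assume that no variable is constant, so that solutions exist. As for the exact likelihood, $S_{ij}$ in Definition 1 is replaced by the empirical covariance $C_{ij}=\operatorname{Cov}(X_i,X_j)$.

**Theorem 6.** Consider either NW or PL with unary potentials. If $\lambda\ge16/27$, the threshold $\tau=\lambda$ is safe on every dataset. If $\lambda<16/27$, it fails on some dataset with three variables.

The critical configuration is an AND gate whose two inputs are independent and each equal to $1$ with probability $2/3$. Each input has covariance $16/27$ with the output.

## 6 Conclusion

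The screening rule for the Ising likelihood carries over to NW and PL on all datasets exactly when $\lambda\ge1/2$, or $\lambda\ge16/27$ with unary potentials. In the pairwise case, smaller values of $\lambda$ require a margin whose optimal slope is $\kappa$ for NW and $K$ for PL.

These are worst-case results, and the datasets behind Theorems 4 and 5 can have very many variables. They do not preclude good behavior on typical data at the small values of $\lambda$ used for consistent estimation. We have not determined the optimal slopes with unary potentials, or whether Theorem 5 extends to $\lambda=1/3$.

# Supplement

## A Safe Thresholds

### A.1 Two Lemmas

The function $L(z)=\coth z-1/z$ is odd and satisfies $0<L(z)<\min\{1,z/3\}$ for $z>0$. For $z\ne0$,
$$z-\tanh z=L(z)\,z\tanh z. \tag{4}$$
Let $U$ be a random variable in $[-1,1]$ that is not identically zero. For $s>0$, put $T=\tanh(sU)$, $B=\mathbb E\,TU>0$ and $W=T/s$. From $|\tanh z|\le|z|$ and (4),
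$$|W|\le1,\qquad s\,\mathbb EW^2\le B,\qquad\text{and, if } s\le\tfrac32,\quad \mathbb EW>\mathbb EU-\tfrac12B. \tag{5}$$

**Lemma 1.** Let $\mu\ge1/3$ and $\kappa=\kappa(\mu)$. There are $\alpha\ge1$ and $0<\beta\le1$ with $\alpha\ge2\kappa\beta$ such that
$$x(\kappa x+v)\ge\alpha(x-\mu)+\beta(v-\mu)\qquad\text{for all }x,v\in[-1,1].$$

*Proof.* The case $\mu=1/2$ implies the case $\mu>1/2$, so let $\mu\le1/2$. Then $0\le\kappa\le1$. Put
$$x_0=\frac{3\mu-1}{1+\mu},\qquad\alpha=1+2\kappa x_0,\qquad\beta=1-\frac{\kappa(1-x_0)^2}{2}.$$
We have $\alpha-2\kappa\beta=(1-\kappa(1-x_0))^2\ge0$. Let $\ell(x,v)=\alpha x+\beta(v-1)-\kappa x_0^2$. The difference $x(\kappa x+v)-\ell(x,v)$ is affine in $v$. It equals $\kappa(x-x_0)^2$ at $v=1$ and $(1-x)(1+\alpha-\kappa-\kappa x)$ at $v=-1$, so it is nonnegative.

The difference vanishes at $(x_0,1)$ and $(1,-1)$. Give these points probabilities $(1+\mu)/2$ and $(1-\mu)/2$. Then $x$ and $v$ have mean $\mu$, $xv$ has mean $2\mu-1$, and $x^2$ has mean $(1-3\mu+4\mu^2)/(1+\mu)$. Hence $x(\kappa x+v)$ has mean zero, which gives $\ell(\mu,\mu)=0$. $\square$

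We will also use
$$\mu-\frac{1-3\mu+4\mu^2}{1+\mu}=\frac{(3\mu-1)(1-\mu)}{1+\mu}\ge0\qquad\text{for }\tfrac13\le\mu\le\tfrac12. \tag{6}$$

**Lemma 2.** Let $\tau\ge1/3$, and let $U,T,B$ be as above, with any $s>0$. Suppose that $\mathbb EU-B/2\ge\tau$. Then every random variable $V\in[-1,1]$ with $\mathbb EV\ge\tau$ satisfies $\mathbb E\,TV>-\kappa(\tau)B$.

*Proof.* We may assume $\tau\le1/2$. Write $\kappa=\kappa(\tau)$. If $s\le3/2$, then (5) and Lemma 1 give
$$\kappa B+\mathbb E\,TV\ge s\,\mathbb E\,W(\kappa W+V)\ge s\alpha(\mathbb EW-\tau)+s\beta(\mathbb EV-\tau)>0.$$

Now let $s>3/2$, and put $k=(1-2\tau)/\tau$. By (6), $0\le k\le\kappa\le1$. We claim that, pointwise,
$$1+T(1+kU)>(3+2k)(1-T/2)U. \tag{7}$$
For $U\le0$, the left side is positive and the right side is not. For $U=u>0$, inequality (7) rearranges to $e^{2su}(4-3u)/u>9+8k$. The function $e^{3u}(4-3u)/u$ has logarithmic derivative $-(3u-2)^2/(u(4-3u))\le0$. It is therefore at least $e^3>17$ on $(0,1]$, and (7) follows.

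Since $(3+2k)\tau=2-\tau$, averaging (7) gives $\mathbb ET+kB>1-\tau$. Finally $TV\ge T+V-1$, so $\mathbb E\,TV>-kB\ge-\kappa B$. $\square$

### A.2 Optimality Conditions

Put $T_i=\tanh(X_ih_i)$ and
$$g_{ij}=\mathbb E(X_i-\tanh h_i)X_j=\mathbb E(1-T_i)X_iX_j.$$
The KKT conditions for (1), which are necessary and sufficient, are
$$\text{NW: }\ g_{ij}\in\lambda\,\partial|\theta_{ij}|,\qquad\qquad\text{PL: }\ g_{ij}+g_{ji}\in2\lambda\,\partial|\theta_{ij}|. \tag{8}$$
The loss is strictly convex in the values of the $h_i$ on the data, so all solutions share these values. They are continuous in $\lambda>0$, because solutions are locally bounded and limits of solutions are solutions.

Given a solution, call $(i,j)$ *active* if $\theta_{ij}\ne0$, and in that case put $Z_{ij}=\operatorname{sign}(\theta_{ij})X_iX_j$. For a node $i$ with an active pair, put
$$s_i=\sum_j|\theta_{ij}|,\qquad U_i=\sum_j\frac{|\theta_{ij}|}{s_i}Z_{ij}.$$
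Then $|U_i|\le1$, $T_i=\tanh(s_iU_i)$ and $\mathbb EU_i\le\max_{j\ne i}|S_{ij}|$.

### A.3 Proof of Theorem 2

*Proof.* Let $(i,j)$ be active. Drop the index $i$, and write $V=Z_{ij}$, $z=sU$, $A=\mathbb E\,TV$, $B=\mathbb E\,TU$ and $\kappa=\kappa(\lambda)$. By (8),
$$\mathbb EU=\lambda+B,\qquad\mathbb EV=\lambda+A.$$
In particular, $U$ is not identically zero and $0<B\le\max_{l\ne i}|S_{il}|-\lambda$. It suffices to show that $\mathbb EV>\lambda-\kappa B$.

*Case $\lambda\ge1/3$.* Since $1+e^y>3y$ for all real $y$,
$$\lambda s=\mathbb E(1-T)z=\mathbb E\,\frac{2z}{1+e^{2z}}<\frac13.$$
So $s<1$. By (5) and Lemma 1,
$$\kappa B+A\ge s\,\mathbb E\,W(\kappa W+V)>s\left(\tfrac12\alpha B+\beta A\right)\ge s\beta(\kappa B+A).$$
As $s\beta<1$, we conclude that $\kappa B+A>0$.

*Case $\lambda<1/3$.* Let $r=B/(2\lambda+B)\in(0,1)$. We claim that for $z\ne0$,
$$2r\left(|T-r|-r\right)<z\left((1+r)T-2r\right). \tag{9}$$
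If $T\le r$, this reads $2r(z-T)<(1+r)zT$, which follows from (4). If $T>r$, then $T<z<T/(1-T)$ by (4). For fixed $T$, the right side of (9) minus the left side is affine in $z$, so we check the two endpoints. At $z=T$ it equals $(T-2r)^2+rT^2>0$. At $z=T/(1-T)$ it equals
$$\frac{(1+3r)T^2-4r(1+r)T+4r^2}{1-T}.$$
This is positive, because the numerator has discriminant $16r^3(r-1)<0$. This proves (9). At $z=0$ both sides vanish.

The right side of (9) has mean $s\left((1-r)B-2r\lambda\right)=0$. Hence $\mathbb E|T-r|<r$, and
$$\lambda=(1-r)\mathbb EV+\mathbb E(r-T)V<(1-r)\mathbb EV+r.$$
Therefore $\mathbb EV>(\lambda-r)/(1-r)=\lambda-\frac{1-\lambda}{2\lambda}B$. $\square$

### A.4 Proof of Theorem 3

*Proof.* Let $\lambda_0$ be a value of the parameter satisfying (3). We may assume $\lambda_0<\lambda_{\max}$, so that $\tau\le\lambda_0<1$. Write $\kappa=\kappa(\tau)<1$. Define
$$m_i(\lambda)=\max\{-\mathbb E\,T_iV:\ |V|\le1,\ \mathbb EV\ge\tau\},\qquad m(\lambda)=\max_im_i(\lambda),$$
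where $V$ ranges over functions on the dataset. By A.2, $m$ is well defined and continuous, and $m(\lambda_{\max})=0$.

*Claim.* If $\lambda\in[\lambda_0,\lambda_{\max}]$ and $m(\lambda)\le\lambda-\tau$, then $m_i(\lambda)<\lambda-\tau$ for every node $i$ with an active pair.

For an active pair, (8) says
$$\mathbb E(2-T_i-T_j)Z_{ij}=2\lambda. \tag{10}$$
Suppose that $\mathbb EZ_{ij}<\tau$. Let $V$ be the convex combination of $Z_{ij}$ and $1$ that has mean $\tau$. Since $2-T_i-T_j>0$,
$$2\lambda<\mathbb E(2-T_i-T_j)V\le2\tau+2m\le2\lambda,$$
a contradiction. Thus $\mathbb EZ_{ij}\ge\tau$, and so $\mathbb E\,T_jZ_{ij}\ge-(\lambda-\tau)$.

Substitute this bound in (10) and average over $j$ with weights $|\theta_{ij}|/s_i$. We obtain
$$B_i:=\mathbb E\,T_iU_i\le2(\mathbb EU_i-\lambda)+(\lambda-\tau).$$
In particular, $\mathbb EU_i-B_i/2\ge(\lambda+\tau)/2\ge\tau$. Lemma 2 now gives
$$m_i<\kappa B_i\le2\kappa(\lambda_{\max}-\lambda)+\kappa(\lambda-\tau)\le\lambda-\tau.$$
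The last step is (3), which holds for all $\lambda\ge\lambda_0$. This proves the claim.

A node with no active pair has $m_i=0$. The claim therefore excludes $m(\lambda)=\lambda-\tau$ on $(\lambda_0,\lambda_{\max}]$. By continuity, $m(\lambda)<\lambda-\tau$ on that interval, and $m(\lambda_0)\le\lambda_0-\tau$. Apply the claim at $\lambda_0$. Every active pair has $\mathbb EZ_{ij}\ge\tau$, and then (10) gives
$$\mathbb EZ_{ij}\ge\lambda_0-\tfrac12(m_i+m_j)>\tau.\qquad\square$$

## B Sharpness

### B.1 From Distributions to Datasets

All our definitions make sense when $\mathbb E$ is the expectation under a distribution on $\{-1,1\}^p$. To prove failure, it is enough to find a blockwise $\theta$ that satisfies (8) inside the blocks and violates it at a pair between blocks. Such a $\theta$ is optimal among blockwise matrices but is not a solution, so no blockwise matrix is a solution.

**Lemma 3.** Let $\lambda,a>0$ and $\tau\ge0$. Suppose that a distribution has $\lambda_{\max}\le a$ and that $\tau$ fails for it. Then the same holds for some dataset, with the same partition.

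*Proof.* The minimum of (1) over blockwise matrices exceeds the unrestricted minimum. Both are attained in the fixed compact set $\lambda\|\theta\|_1\le p\log2$. They are therefore continuous in the distribution, and the strict inequality persists nearby.

Mix in a small multiple of the uniform distribution. This makes the bound by $a$ strict, and also the bounds by $\tau$ if $\tau>0$. Then take a nearby distribution with rational probabilities. If $\tau=0$, take it inside the rational polytope on which the moments between blocks vanish, where rational points are dense. A rational distribution is the empirical distribution of a dataset. $\square$

### B.2 Proof of Theorem 1

*Proof.* Safety for $\lambda\ge1/2$ follows from Theorems 2 and 3. For $\lambda<1/2$, let $\varepsilon=\min\{\lambda,1/2-\lambda\}$ and consider the distribution
$$\mathrm P(x)=\tfrac18\left(1+(\lambda+\varepsilon)x_1x_2+\lambda x_1x_3-\varepsilon x_2x_3\right).$$
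Use the partition $\{1,2\},\{3\}$, and set $\theta_{12}=\theta_{21}=\operatorname{artanh}\varepsilon$. Then $g_{12}=g_{21}=\lambda$, while $g_{13}=\lambda+\varepsilon^2$ and $g_{31}=\lambda$. So (8) is violated at $(1,3)$ for both methods. Lemma 3 completes the proof. $\square$

### B.3 Proof of Theorem 4

*Proof.* **Parameters.** For $k>0$, put $R=\mu^2-k(1-\mu^2)$ and $Q=\mu^2+k^2(1-\mu^2)$. At $k^*=\min\{\frac{\mu}{1-\mu},\frac{1-\mu}{1+\mu}\}$,
$$(R,Q)=\left(-\mu,\ \frac{2\mu^2}{1-\mu}\right)\ \text{ if }\mu\le\tfrac13,\qquad(R,Q)=\left(2\mu-1,\ \frac{1-3\mu+4\mu^2}{1+\mu}\right)\ \text{ if }\mu\ge\tfrac13.$$
In both cases $-\mu\le R<0$, $Q\le\mu$ and $-R/Q=\kappa(\mu)$. Choose $k$ slightly below $k^*$, so that $-\mu<R<0$ and $Q<\mu$, and put $\rho=-R/Q$. For NW, take $D=1$ and arrange $\rho>c$. For PL, choose $k$ and $D$ so that $2(\rho+\dots+\rho^D)>c$.

For small $\varepsilon\ge0$, let $\lambda$ be either $\mu$ or $\mu+c\varepsilon$, and let $\tau=\lambda-c\varepsilon$.

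**The distribution.** The two blocks are complete $N$-ary trees of depth $D$. Join their roots by an edge, called the bridge. Each edge $e=\{i,j\}$ carries a sign $Z_e=X_iX_j$, and the variable at one root is an independent fair sign. The *predecessor* of an edge from $i$ to a child is the edge from $i$ to its parent, or the bridge if $i$ is a root.

The bridge sign has mean $\tau$. Given the earlier levels, the signs of a level are independent with means
$$\lambda+\varepsilon-k(Z'-\mathbb EZ'),$$
where $Z'$ is the sign of the predecessor. These means lie in $[-1,1]$ for small $\varepsilon$, because $\mu(1+k)+k<1$. Every edge other than the bridge has moment $\lambda+\varepsilon$.

At $\varepsilon=0$, a pair at distance two has moment $R$ or $Q$. A path of length $n\ge3$ has an end edge whose predecessor is the next edge of the path. Averaging over that end edge gives
$$M_n=\mu(1+k)M_{n-1}-kM_{n-2},$$
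where $M_n,M_{n-1},M_{n-2}$ are the moments of the path and of its truncations by one and two edges. By induction, every nonadjacent pair has $|S_{ij}|<\mu$. Hence, for small $\varepsilon>0$, we have $\lambda_{\max}=\lambda+\varepsilon$ and $|S_{ij}|\le\tau$ between the blocks.

**PL.** Put weight $s_d/N$ on the edges from depth $d$ to depth $d+1$, for $0\le d<D$, and zero elsewhere. Set $s_D=0$. By symmetry, the conditions $g_{ij}+g_{ji}=2\lambda$ on these edges are $D$ smooth equations in $(s,\varepsilon)$. At $s=0$, each left side exceeds the right side by $2\varepsilon$. Moreover,
$$g_{ij}=S_{ij}-\sum_l\theta_{il}S_{lj}+O(\|s\|^3).$$
The Jacobian in $s$ at $(s,\varepsilon)=(0,0)$ is therefore $-H_N$, where
$$(H_Ns)_d=Qs_d+Rs_{d+1}+O(\|s\|/N).$$
As $N\to\infty$, $H_N$ tends to an invertible triangular matrix, and
$$(H_N^{-1}\mathbf 1)_d\to\frac{1+\rho+\dots+\rho^{D-1-d}}{Q}.$$
Fix $N$ so large that these entries are positive and $-2R\,(H_N^{-1}\mathbf 1)_0>c$.

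For small $\varepsilon>0$, the implicit function theorem gives a positive solution $s=2\varepsilon H_N^{-1}\mathbf 1+O(\varepsilon^2)$. Nonadjacent pairs satisfy (8) by continuity. On the bridge,
$$g_{ij}=g_{ji}=\tau-Rs_0+O(\varepsilon^2)>\tau+c\varepsilon=\lambda,$$
which violates (8).

**NW.** Put weight $s_0/N$ on each child in the regression of one root. Fill the other rows with minimizers of their regressions restricted to their own blocks. The same argument, applied to the single equation $g_{ij}=\lambda$, gives
$$s_0=\frac{\varepsilon}{Q+(1-Q)/N}+O(\varepsilon^2).$$
Since $\rho>c$, the bridge violates (8) for large $N$ and small $\varepsilon$.

In both cases, Lemma 3 with $a=\lambda+\varepsilon$ provides the dataset. Failure implies that zero is not a solution, so $\lambda<\lambda_{\max}$. $\square$

### B.4 Proof of Theorem 5

*Proof.* We build a tree in which a tiny excess moment at the leaves is amplified at each level, until it saturates the regression at the root. Put $u=2\lambda/(1-\lambda)<1$. We first choose a small $\zeta>0$. We then choose a large depth $D$, which determines a small $\delta>0$. Last, we choose a large $N$.

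**Step 1: the distribution.** Take a complete $N$-ary tree with root $o$ and leaves at depth $D+1$. Write $i'$ for the parent of $i$. Give $o$ an auxiliary parent $o'$, which is not a variable of the dataset. Each vertex carries a sign $Z_i=X_iX_{i'}$.

Let $X_o,Z_o,\xi$ be independent signs with means $0,\lambda,0$. Given the earlier levels, the signs of the next level are independent, and those of the children of $i$ have mean
$$U_i=u\,\mathbf 1\{Z_i=-1\}+\begin{cases}\zeta\xi\,\mathbf 1\{Z_o=1\},&i=o,\\0,&1\le\operatorname{depth}(i)<D,\\\delta,&\operatorname{depth}(i)=D.\end{cases}$$
Then $\mathbb EZ_i=\lambda$, except at the leaves, where $\mathbb EZ_i=\lambda+\delta$.

Let $X_*=X_oV$. Given $(Z_o,\xi)$, the sign $V$ is independent of everything else and has mean
$$\frac{1}{1+\zeta/\lambda}\left(-\xi\,\mathbf 1\{Z_o=1\}+\frac{\zeta(\lambda-Z_o)}{2\lambda}\right)\in[-1,1].$$
We have $\mathbb EV=0$. We also have $\mathbb E\,VU_o=0$, since the two terms in parentheses contribute $-\zeta(1+\lambda)/2$ and $\zeta(1+\lambda)/2$. For every vertex $j$ of the tree, $\mathbb E[X_oX_j\mid Z_o,\xi]$ is an affine function of $U_o$. Hence $S_{*j}=0$.

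**Step 2: moments in the tree.** Include $o'$, and suppose first that $\zeta=\delta=0$. Adjacent vertices have moment $\lambda$, a vertex and its grandparent have moment $-\lambda$, and siblings have moment $u\lambda$. As in B.3, longer paths satisfy $M_n=\frac u2(M_{n-1}-M_{n-2})$. Thus $|M_n|\le u\lambda$ for $n\ge3$.

A path contains at most two children of $o$ and at most two leaves. By coupling the signs, restoring $\zeta$ and $\delta$ changes its moment by at most $2\zeta+2\delta$. In particular, $\lambda_{\max}\le\lambda+\varepsilon$ once $\zeta$ and $\delta$ are small.

**Step 3: the edge equations as $N\to\infty$.** Put weight $s_d/N$ on the edges from depth $d$ to depth $d+1$, for $0\le d\le D$, and zero elsewhere. Set $s_{D+1}=0$. For $i$ at depth $d$, the law of large numbers gives $T_i-\tanh(s_dU_i)\to0$ in $L^1$, uniformly for bounded $s$. In Steps 3 and 4 we replace $T_i$ by $\tanh(s_dU_i)$.

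For $i$ at depth $d$, let $B_d=\mathbb E\,T_iU_i$ and $A_d=-\mathbb E\,T_iZ_i$. The conditions $g_{ij}+g_{ji}=2\lambda$ on the edges become
$$B_d=A_{d+1}\quad(0\le d<D),\qquad B_D=2\delta. \tag{11}$$
With $t_d=\tanh(s_du)$,
$$B_0=\lambda t_0+\tfrac{1+\lambda}{2}\,\zeta\tanh(s_0\zeta),\qquad B_d=\lambda t_d,\quad A_d=\lambda t_d/u\quad(1\le d<D).$$
Take $s_0=\zeta^{-2}$ and $t_d=u^dB_0/\lambda$ for $1\le d<D$. These values lie in $(0,1)$ for small $\zeta$, and they solve (11) for $d\le D-2$.

It remains to solve $(A_D,\,B_D-2\delta)=(\lambda t_{D-1},0)$ for $(s_D,\delta)$. The left side vanishes at $(0,0)$, where its Jacobian is
$$\begin{pmatrix}\lambda&0\\u\lambda&-2\end{pmatrix}.$$
Since $t_{D-1}\to0$ as $D\to\infty$, there is a solution for large $D$. It satisfies $s_D\sim t_{D-1}>0$ and $0<\delta=B_D/2\to0$.

**Step 4: the other pairs.** For $i\ne o$, we have $1-T_i=w(Z_i)$ with $0<w(-1)\le w(1)\le1$. Consequently,
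$$g_{ij}=\frac{w(1)+w(-1)}{2}\,S_{ij}+\frac{w(1)-w(-1)}{2}\,S_{i'j}. \tag{12}$$
For $i=o$ and $j$ in the tree, (12) holds with $w(1)=1$ and $w(-1)=1-t_0$, up to an error of at most $\zeta$. Indeed, the error is $-\tanh(s_0\zeta)\,\mathbb E[\xi\,\mathbf 1\{Z_o=1\}X_oX_j]$, and $\mathbb E[X_oX_j\mid Z_o,\xi]$ is affine in $U_o$ with slope in $[-1,1]$.

*Siblings, and pairs at distance at least three.* By (12) and Step 2, both $|g_{ij}|$ and $|g_{ji}|$ are at most $(1+u)\lambda/2+3\zeta+2\delta$. This is less than $\lambda$ for small $\zeta$ and $\delta$.

*A vertex $j$, with parent $i$, and its grandparent $l$ at depth $d$.* If $j$ is a leaf, then $g_{jl}=-\lambda+\delta\lambda$. Otherwise (12) gives $g_{jl}=-w(-1)\lambda$. In both cases $|g_{jl}|\le\lambda$. Let $\delta'=\delta$ if $j$ is a leaf, and $\delta'=0$ otherwise. Then
$$g_{lj}=\mathbb E(1-T_l)Z_iU_i=-\lambda+\tfrac12\lambda t_d(1-u)+\delta'\lambda(1-t_d)\in(-\lambda,\lambda).$$
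If $l=o$, there is an additional error of at most $\zeta$. The value still lies in $(-\lambda,\lambda)$, because $t_0\to1$ as $\zeta\to0$.

Thus $|g_{ij}+g_{ji}|<2\lambda$ for all nonadjacent pairs in the tree.

*The pair $(o,*)$.* We have $g_{*o}=0$ and $g_{o*}=-\mathbb E\,T_oV$. On the event $Z_o=1$, we have $T_o=\xi\tanh(1/\zeta)$. Hence $g_{o*}\to(1+\lambda)/2$ as $\zeta\to0$. Since $\lambda<1/3$, this gives $g_{o*}+g_{*o}>2\lambda$ for small $\zeta$.

**Step 5: finite $N$.** Fix $\zeta$, $D$ and $\delta$. As a system in $(s_0,\dots,s_D)$, (11) has a triangular Jacobian with positive diagonal entries $\mathbb E\,U_i^2(1-T_i^2)$. The edge equations for finite $N$ converge to (11) locally uniformly. By Brouwer's theorem, for large $N$ they have a solution that converges to the one found in Step 3.

There are finitely many types of pairs, so the strict inequalities of Step 4 persist for large $N$. We obtain a matrix that disconnects $X_*$, satisfies (8) in the tree, and violates (8) at $(o,*)$. Lemma 3 with $\tau=0$ completes the proof. $\square$

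## C Generalization

Throughout this section, $\gamma=4/27$.

### C.1 A Lemma

**Lemma 4.** On a finite probability space, let $Y\in\{0,1\}$, and let $\pi\in(0,1)$ be nonconstant, with $\mathbb EY=\mathbb E\pi=q$. Put $\eta=\operatorname{logit}\pi-\operatorname{logit}q$, and suppose that
$$\mathbb E\left(Y-\frac{\pi+q}{2}\right)\eta\ \ge\ \gamma\,(\max\eta-\min\eta). \tag{13}$$
Then $\operatorname{Var}Y\ge\gamma$, and every random variable $V\in[0,1]$ satisfies
$$\operatorname{Cov}(Y-\pi,V)<\max\{\operatorname{Cov}(Y,V),\gamma\}. \tag{14}$$

*Proof.* Write $v=q(1-q)$, $\eta_1=\max\eta>0$ and $\eta_0=-\min\eta>0$. The left side of (13) equals $\operatorname{Cov}(Y,\eta)-\frac12\operatorname{Cov}(\pi,\eta)$, which is at most $v(\eta_0+\eta_1)$. Hence $v\ge\gamma$.

**Reduction.** Moving $V$ linearly toward $Y$ increases $\operatorname{Cov}(Y-\pi,V)$, since $(Y-\pi)(Y-V)\ge0$. The increase is strict unless $V=Y$. As $v\ge\gamma$, it suffices to prove that $\operatorname{Cov}(\pi,V)>0$ whenever $\operatorname{Cov}(Y,V)\ge\gamma$. Define
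$$\Delta=\mathbb E[\pi\mid Y=1]-\mathbb E[\pi\mid Y=0],\qquad\xi_0=\frac{q-\min\pi}{q},\qquad\xi_1=\frac{\max\pi-q}{1-q},$$
and $\xi=\max\{\xi_0,\xi_1\}<1$. Checking the two values of $Y$ shows that $(\pi-q)(Y-V)\le\xi(Y-q)(Y-V)$. Averaging gives $\operatorname{Cov}(\pi,V)\ge v\Delta-\xi(v-\gamma)$. It is therefore enough to prove
$$\Delta>\xi\,(1-\gamma/v). \tag{15}$$
Both (13) and (15) are invariant under $(Y,\pi)\mapsto(1-Y,1-\pi)$.

For $\eta\ne0$ we have $\frac{v}{\pi-q}=q-\frac12+\frac1\eta+\frac12L(\eta/2)$. This yields the identities
$$\begin{aligned}\Phi_1(\eta)&:=\frac{\pi-q}{q}-\left(1-\frac{\pi+q}{2}\right)\eta=\frac{\eta(\pi-q)\left(1-q-L(\eta/2)\right)}{2q},\\ \Phi_0(\eta)&:=\frac{q-\pi}{1-q}+\frac{\pi+q}{2}\,\eta=\frac{\eta(\pi-q)\left(q+L(\eta/2)\right)}{2(1-q)}.\end{aligned}$$
Both functions vanish at zero. For $\eta\ne0$, $\Phi_1$ is positive when $\eta\le6(1-q)$, and $\Phi_0$ is positive when $\eta\ge-6q$. By (13),
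$$\Delta\ge\gamma(\eta_0+\eta_1)+\mathbb E\,\Phi_Y(\eta). \tag{16}$$

**Case 1: $\eta_0\le6q$ and $\eta_1\le6(1-q)$.** Here (16) gives $\Delta>\gamma(\eta_0+\eta_1)$. Also $\mathbb E\,\Phi_0(\eta)\ge0$, which says that $\mathbb E(\pi+q)\eta\ge0$. So (13) implies $\gamma(\eta_0+\eta_1)\le q\eta_1$, or equivalently
$$\eta_0\le(1-\gamma/q)(\eta_0+\eta_1).$$
Let $\bar v$ be the maximum of $x(1-x)$ on $[0,q]$. Since $d\pi/d\eta=\pi(1-\pi)$, we have $\xi_0\le\eta_0\bar v/q$. Therefore
$$\xi_0(1-\gamma/v)\le\psi(q)(\eta_0+\eta_1),\qquad\psi(q)=\left(1-\frac\gamma v\right)\frac{(q-\gamma)\,\bar v}{q^2}.$$
For $q\le1/2$ we have $\bar v=v$, and $\psi(q)\le\gamma$ rearranges to $(q-\gamma)^2\le q^3$. This holds because $q\ge\gamma$ and $\max_q(q-q^{3/2})=4/27$.

For $q\ge1/2$ we have $\bar v=1/4$. The factors $1-\gamma/v$ and $(q-\gamma)/q^2$ are nonnegative and nonincreasing in $q$, so $\psi(q)\le\psi(1/2)\le\gamma$.

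Thus $\xi_0(1-\gamma/v)<\Delta$. By symmetry the same holds for $\xi_1$, which proves (15).

**Case 2: one of the two bounds fails.** By symmetry, assume $\eta_0>6q$. The function
$$\Phi_1(\eta)+\frac{(1-q)\eta}{2}=\frac{\pi-q}{q}-\frac{(1-\pi)\eta}{2}$$
has derivative $(1-\pi)\left(\pi/q-\frac12+\pi\eta/2\right)>0$ for $\eta\ge0$. Hence $\Phi_1(\eta)\ge-\frac{1-q}{2}(\eta-6(1-q))_+$. Symmetrically, $\Phi_0(\eta)\ge-\frac q2(-\eta-6q)_+$. Since $v/2\le1/8<\gamma$, (16) gives
$$\Delta\ge\gamma\left(6q+\min\{\eta_1,6(1-q)\}\right).$$
We have $(1-q)\Delta=\mathbb E[\pi\mid Y=1]-q\le\eta_1/4$ and $\Delta<1$. The minimum above is therefore at least $4(1-q)\Delta$. Solving for $\Delta$,
$$\Delta\ge\frac{24q}{11+16q}.$$
If $q\ge0.3$, then $\Delta>0.45>11/27\ge1-\gamma/v$. If $q<0.3$, then $v\ge\gamma$ forces $q>0.18$, so $\Delta>0.31>1-\gamma/0.21>1-\gamma/v$. In both cases (15) holds. $\square$

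### C.2 Optimality Conditions

Let $Y_i=(1+X_i)/2$, $\pi_i=(1+\tanh h_i)/2$ and $\ell=\lambda/4$. The condition for $\theta_{ii}$ is $\mathbb E\pi_i=\mathbb EY_i$, and (8) is unchanged. As in A.2, the $\pi_i$ are unique and continuous in $\lambda$. The unary potentials stay locally bounded because no variable is constant.

For an active pair, put
$$F_{ij}=\tfrac12\left(1+\operatorname{sign}(\theta_{ij})X_j\right),\qquad r_{ij}=\operatorname{Cov}(Y_i-\pi_i,F_{ij}),\qquad c_{ij}=\operatorname{Cov}(Y_i,F_{ij}).$$
Then $c_{ij}=\operatorname{sign}(\theta_{ij})C_{ij}/4$, so safety means that $c_{ij}>\ell$ for all active pairs. Condition (8) gives $r_{ij}=\ell$ for NW and $r_{ij}+r_{ji}=2\ell$ for PL.

Up to a constant, $\operatorname{logit}\pi_i=4\sum_{j\ne i}|\theta_{ij}|F_{ij}$. Its range has length at most $4\sum_{j\ne i}|\theta_{ij}|$. Hence, at a node with an active pair, $\pi_i$ is nonconstant and satisfies (13) whenever
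$$\sum_{j\ne i}|\theta_{ij}|\,(r_{ij}+c_{ij}-2\gamma)\ge0. \tag{17}$$

### C.3 Proof of Theorem 6

*Proof.* **Safety for NW.** Let $\ell\ge\gamma$. We have $r_{ij}=\ell$ on active pairs, and
$$4\sum_{j\ne i}|\theta_{ij}|(c_{ij}-r_{ij})=\operatorname{Cov}(\pi_i,\operatorname{logit}\pi_i)\ge0.$$
So (17) holds. Then (14) gives $\ell<\max\{c_{ij},\gamma\}$, and hence $c_{ij}>\ell$.

**Safety for PL.** Define the continuous function
$$m(\ell)=\max_i\ \max_{0\le V\le1}\Big(\operatorname{Cov}(Y_i-\pi_i,V)-\max\{\operatorname{Cov}(Y_i,V),\gamma\}\Big).$$
Suppose that $\ell>\gamma$ and $m<\ell-\gamma$. For an active pair, $c_{ij}=c_{ji}$ and
$$2\ell=r_{ij}+r_{ji}\le2\max\{c_{ij},\gamma\}+2m.$$
This forces $c_{ij}>\gamma$. Then $r_{ji}\le c_{ij}+m$, so $r_{ij}+c_{ij}\ge2\ell-m>2\gamma$. Thus (17), and with it (14), holds at every node with an active pair. It follows that $2\ell<2c_{ij}$. The remaining nodes have constant $\pi_i$, so it also follows that $m\le0$.

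The set $\{\ell>\gamma:m(\ell)\le0\}$ is therefore open and closed in $(\gamma,\infty)$. It contains all large $\ell$, so it is the whole interval. This proves safety for $\ell>\gamma$. By continuity, $m(\gamma)\le0$.

Now let $\ell=\gamma$, and suppose that an active pair has $c_{ij}<\gamma$. Since $m\le0$, we must have $r_{ij}=r_{ji}=\gamma$. There are two possibilities.

- If $\operatorname{Var}Y_i<\gamma$, then by Lemma 4 node $i$ has no active pair for any $\ell>\gamma$. By continuity $\pi_i$ is constant at $\ell=\gamma$ as well. So $r_{ij}=c_{ij}<\gamma$, a contradiction.
- If $\operatorname{Var}Y_i\ge\gamma$, move $F_{ij}$ toward $Y_i$ until its covariance with $Y_i$ equals $\gamma$. Its covariance with $Y_i-\pi_i$ then exceeds $\gamma$, which contradicts $m\le0$.

So every active pair has $c_{ij}\ge\gamma$. Hence $r_{ji}\le c_{ij}$, and (17) holds. Again (14) gives $2\ell<2c_{ij}$.

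**Failure for $\lambda<16/27$.** Let $Y_1=Y_2Y_3$, with $\mathbb EY_1=q$, $\mathbb EY_2=f_2$ and $\mathbb EY_3=f_3$. Then
$$(C_{12},C_{13},C_{23})=4\left(q(1-f_2),\ q(1-f_3),\ q-f_2f_3\right).$$
Choose $f\in(0,2/3)$ with $4f^2(1-f)=\lambda$. At $(q,f_2,f_3)=(f^2,f,f)$, all four values of $(Y_2,Y_3)$ have positive probability and the covariances are $(\lambda,\lambda,0)$. The Jacobian determinant there is $64f^3(3f-2)\ne0$. We can therefore realize the covariances $(\lambda+\varepsilon,\lambda,-\varepsilon)$ for small $\varepsilon>0$.

Take a minimizer among the matrices that are blockwise for $\{1,2\},\{3\}$. Then $\tanh h_1$ is affine in $X_2$, with a slope $b$ that has the sign of $\theta_{12}$. If $\theta_{12}\le0$, then $g_{12}\ge C_{12}>\lambda$, and for PL also $g_{21}>\lambda$. This contradicts (8) inside the block, so $b>0$. Hence $g_{13}=\lambda+b\varepsilon$ and $g_{31}=\lambda$, which violates (8) for both methods.

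For nearby distributions, the restricted and unrestricted minimizers stay in a compact set. The gap between the two minima therefore persists, as in Lemma 3. Lower $C_{13}$ slightly, and then choose rational $q,f_2,f_3$ nearby. This gives a dataset on which the threshold $\lambda$ fails. $\square$
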